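# Dynamic Pricing with Limited Changes of the Money-Back Guarantee

Claude

*Autonomous unpublished manuscript*

A retailer can reprice at will, but he cannot keep granting and withdrawing a money-back guarantee (MBG). We ask how many switches of the return policy he needs in the model of Liu and Chen (2022), with $T$ periods and a fixed return time $\tau$. We assume a concave revenue curve that is smooth and strictly curved at the fluid sales rate, and a stock inside the range where the fluid solution uses both return policies at one perceived price. The fluid model then needs one switch. In the stochastic model, we show that the best policy with at most $m\ge1$ switches falls short of the fluid value by $\kappa\log(T^{2^{1-m}}+\tau)+O(1)$. The constant $\kappa$ is explicit, and the error is uniform in $m$ and $\tau$. When $\tau$ is proportional to $T$, we find the exact limiting loss against the optimal policy for every $m\ge1$. Three switches are necessary and sufficient for this loss to vanish.

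**Key words:** revenue management; dynamic pricing; money-back guarantee; limited switches; return time

## 1. Introduction

Apparel retailers take back about a fifth of what they sell, and many end the season with a final sale in which returns are refused (Liu and Chen 2022). Prices may move daily during the season. The return policy rarely moves, because each change must be announced and may upset customers. A retailer should therefore know what each change is worth.

Liu and Chen (2022) let a retailer with limited stock choose, in every period, both a price and whether to offer an MBG. With instant returns, their optimal policy follows a threshold that shifts with each unit sold, so the guarantee can come and go many times. Their fluid solution withdraws it just once. In their instant-return experiments, a single switch-off earns at least 98.1% of the optimal revenue. With positive return times the dynamic program has $\tau+1$ state variables, and they do not make this comparison.

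We determine the value of each successive switch. The main results assume a smooth concave revenue curve (Assumption 1) and an intermediate stock level (condition (2)).

First, the best policy with at most $m\ge1$ switches loses
$$\kappa\log\big(T^{2^{1-m}}+\tau\big)+O(1)$$
against the fluid value. Up to a bounded term, each added switch halves the loss until it reaches a floor set by the return time. With instant returns, a bounded loss requires, and is achieved by, $\log_2\log T+O(1)$ switches.

Second, we consider a return time proportional to the season, which is the scaling of Liu and Chen. We find the limit of the revenue lost against the optimal policy for every $m\ge1$. It is positive for one or two switches and zero for three. The three-switch policy interrupts the final sale with a short second offer of the guarantee, shortly before returns become too late to resell.

Section 2 reviews related work. Sections 3 and 4 treat instant and positive return times. Section 5 interprets the results, Section 6 considers other stock levels, and Section 7 concludes. Proofs are in the appendix.

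## 2. Literature Review

Davis et al. (1995) show that an MBG can pay when a returned unit is worth more to the seller than it costs the buyer to return. Hu et al. (2019) study dynamic pricing with resalable returns, and Liang et al. (2025) add replenishment. In both papers the return policy is given. Hu et al. (2017) combine pricing with a second sales mode, a rebate, and propose a switching heuristic. Our model, its fluid solution, and the pure-return and switch-off benchmarks are those of Liu and Chen (2022).

Without returns, Gallego and van Ryzin (1994) show that a fixed price loses $O(\sqrt T)$ against the fluid value. Jasin (2014) reduces this to $O(\log T)$ by re-solving. Wang and Wang (2022) prove that the optimal policy also loses $\Omega(\log T)$ and that re-solving is within $O(1)$ of it. We need a finer result, so we expand the classical value function up to $o(1)$ (Lemma 2). We know of no earlier expansion of this precision for general demand. For exponential demand in continuous time, one follows from the closed form of Gallego and van Ryzin.

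Several papers limit how often a plan is recomputed. In quantity-based revenue management, Reiman and Wang (2008) re-solve once, and Bumpensanti and Wang (2020) obtain bounded loss with $O(\log\log T)$ re-solves. Li et al. (2024) obtain loss $O(T^{(1/2+\epsilon)^{M-1}})$ with $M$ solves in online linear programming. Our rapidly shrinking phases follow this idea. Simchi-Levi et al. (2019) limit switches among finitely many prices. In our problem, prices remain free and can substitute for switches. The switch budget therefore affects only the coefficient of a logarithm, or a constant term, and the upper and lower bounds must agree to that precision.

We also use the logarithmic transformation of stochastic control (Fleming 1978) and martingale multipliers in the spirit of Brown et al. (2010). Our reduction from delayed to instant returns resembles the treatment of delayed feedback by Joulani et al. (2013).

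## 3. The Model with Instant Returns

We set up the model for any integer return time $\tau\ge0$. Instant returns correspond to $\tau=0$. The retailer has $c$ units, and periods are counted backward, $s=T,\dots,1$.

### 3.1. Consumer Valuations

In each period a customer arrives with probability $\lambda$. Her valuation has distribution $F$. The product fits with probability $\beta\in(0,1)$, and we write $\rho=1-\beta$. Returning it costs her $h>0$.

Following Liu and Chen (2022), a posted price $p$ is perceived as $p+\rho h/\beta$ under an MBG and as $p/\beta$ with no guarantee (NMBG). We take the purchase probability $q\in[0,\lambda]$ as the pricing decision and set
$$r(q)=\beta q\,\bar F^{-1}(q/\lambda),\qquad r(0)=0.$$
Expected revenue in a period is $r(q)$ under NMBG and $r(q)-\rho hq$ under an MBG.

**Assumption 1.** *The function $r$ is continuous and concave. There is $x\in(0,\lambda)$ with $r'(x)=h$, the function $r$ is $C^3$ near $x$, and $\gamma=-r''(x)>0$.*

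Concavity holds when $F$ has an increasing failure rate. Define
$$\kappa=\tfrac12\gamma x(1-x),\qquad \ell(q)=r(x)+h(q-x)-r(q)\ge0 .$$

### 3.2. The Retailer's Problem

In period $s$ the retailer chooses $q_s$ and a mode $z_s\in\{0,1\}$, where $z_s=1$ means an MBG. If the shelf is empty, $q_s=0$. A unit sold with an MBG in period $s$ comes back with probability $\rho$ at the end of period $s-\tau$. If $s\le\tau$, this is after the season. Policies may depend on the history and may randomize.

A *switch* is a change of mode between consecutive periods. Let $V_m$ be the optimal expected revenue with at most $m$ switches on every sample path, the initial mode being free. Then $V_\infty$ is the value of Liu and Chen's dynamic program, and $V_0$ is their pure-return benchmark. Their switch-off benchmark $V_S\le V_1$ permits only a switch from MBG to NMBG.

Put
$$\eta(s,n)=\frac{n-\beta xs}{\rho x},\qquad \eta=\eta(T,c),\qquad \bar V=hc+T\,[r(x)-hx].\tag{1}$$
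If $\tau\le\eta\le T$, the fluid solution sells at rate $x$ throughout and uses NMBG in the last $\eta$ periods (Liu and Chen 2022, Proposition 6). Its value is $\bar V$. We work inside this range: for a fixed $\varepsilon>0$,
$$\tau+\varepsilon T\le\eta\le(1-\varepsilon)T.\tag{2}$$
Unless stated otherwise, constants $C$ and $O(1)$ terms depend only on $\lambda,\beta,h,F$ and $\varepsilon$.

The *loss* $\mathcal L$ of a policy is $\bar V$ minus its expected revenue. Let $Y$ be the stock left over, including returns that arrive after the season. Let $M$ be the number of MBG periods.

**Lemma 1.** *Under Assumption 1, every policy satisfies*
$$\mathcal L=\mathbb E\Big[\sum_s\ell(q_s)+hY\Big],\tag{3}$$
$$\mathbb E|M-(T-\eta)|+\mathbb E\sum_s|q_s-x|\le C\Big(\mathcal L+\sqrt{T(1+\mathcal L)}\Big).\tag{4}$$

Thus the retailer wants to sell out while keeping $q_s$ near $x$. The mode does not appear in (3) except through $Y$, so it steers the stock at no cost. We also use (3) to define the loss from any intermediate state.

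### 3.3. Benchmarks

Let $L(s,n)$ be the least loss with $s$ periods, $n$ units, nothing pending, and NMBG only. This is the classical pricing problem.

**Lemma 2.** *Suppose Assumption 1 holds, and let $d=n-xs$.*

*(i) For all $s\ge1$ and $n\ge0$, $\ \kappa\log s-C\le L(s,n)\le\kappa\log s+C+Cd^2/s$.*

*(ii) There is a constant $C_*$ such that, for each fixed $A$, uniformly in $|d|\le A\sqrt s$,*
$$L(s,n)=\kappa\log s+\frac{\gamma d^2}{2s}+C_*+o(1)\qquad(s\to\infty).$$

A policy with no switch has $M\in\{0,T\}$. Under (2), inequality (4) shows that it loses order $T$. In the fluid model we can give the exact worst case.

**Proposition 1.** *Let $r$ be concave. In the fluid model, for all $c,T,\tau$ and $h$, the better pure-return policy earns at least the fraction $(1+\sqrt\beta)/2$ of the optimal revenue. For every $\beta$, no larger fraction is valid.*

### 3.4. Limited Switches

The next two lemmas show that a switch can reduce the remaining problem from size $s$ to about $\sqrt s$, and that prices cannot profitably reduce it further.

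**Lemma 3.** *Suppose Assumption 1 holds and $\tau=0$. From any state $(s,n)$, every policy with at most $j$ switches loses at least $2^{-j}\kappa\log(1+s+n)-C$, where $C$ does not depend on $j$.*

**Lemma 4.** *Suppose Assumption 1 holds and $\tau=0$. There is a constant $C$ with the following property. Let $s'$ be an integer with $C\sqrt s\le s'\le\eta(s,n)\le s-s'$. For either initial mode, some policy for periods $s,\dots,s'+1$ makes exactly one switch and ends with a stock $n'$ such that*
$$\mathbb E\Big[\sum_{j=s'+1}^{s}\ell(q_j)+(s'+n')\,\mathbf 1\big\{\eta(s',n')\notin[s'/4,\,3s'/4]\big\}\Big]\le \frac{Cs}{s'^2}.$$

**Proposition 2.** *Under Assumption 1 and (2), with $\tau=0$ and uniformly in $1\le m\le\infty$,*
$$\bar V-V_m=2^{1-m}\kappa\log T+O(1).$$

With one switch, the retailer pays the same logarithmic cost as in the classical problem. A second switch removes half of it, and a third removes half of the rest.

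## 4. Positive Return Times

### 4.1. A Uniform Estimate

In the last $\tau$ periods a guarantee cannot replenish the shelf, so prices must absorb all remaining randomness. Up to a bounded term, this is the only effect of the delay.

**Proposition 3.** *Under Assumption 1 and (2), uniformly in $1\le m\le\infty$ and $\tau\ge0$,*
$$\bar V-V_m=\kappa\log\big(T^{2^{1-m}}+\tau\big)+O(1).$$
*The estimate for $m=1$ also holds for $V_S$.*

### 4.2. Return Times Proportional to the Season

When $\tau$ has order $T$, Proposition 3 does not separate the values $V_m$ with $m\ge1$. We therefore compute the next term. Let $T\to\infty$ with
$$\tau/T\to\tau_0,\qquad\eta/T\to\eta_0,\qquad0<\tau_0<\eta_0<1.\tag{5}$$
Set $\nu=\beta\rho/(1-x)$, $\mu=\min\{\tau_0,1-\eta_0\}$, and
$$Q(y)=\log y+\nu\log\Big(1+\frac{\mu}{y-\tau_0}\Big).$$
With $\log^+=\max\{\log,0\}$, define
$$J_1=Q(\eta_0),\qquad J_2=\min_{\tau_0<y\le\eta_0}Q(y),\qquad J_m=\log\tau_0+\nu\log^+\frac{\min\{\tau_0,1-\tau_0\}}{\eta_0-\tau_0}\quad(3\le m\le\infty).$$

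**Proposition 4.** *Under Assumption 1 and (5), for $1\le m\le\infty$,*
$$V_m=\bar V-\kappa\log T-\kappa J_m-C_*+o(1),$$
*and $V_S=V_1+o(1)$. Moreover, $J_1\ge J_2>J_3$. Hence $V_\infty-V_m\to0$ if and only if $m\ge3$.*

The first term of $J_m$ measures the demand noise that prices must absorb. The second measures the noise from returns still pending when the guarantee is withdrawn for good.

### 4.3. The Heuristic

Let $I_s$ be the shelf stock at the start of period $s$ plus $\rho$ times the number of pending MBG sales. Put $d_s=I_s-xs$.

Choose integers $\tau<y\le e\le\lfloor\eta\rfloor$. Roughly, the main MBG block ends with $e$ periods left, and the last guarantee is offered with $y$ periods left. Set $w=\lceil T^{2/3}\rceil$ and $s'=\lfloor(y-\tau)/2\rfloor$.

1. In periods $s>y+w$, use $q_s=x$. Offer an MBG exactly when $e+w<s\le e+T-\lfloor\eta\rfloor$.
2. In the next $2w$ periods, keep $q_s=x$. Offer an MBG in the first $\lfloor-d_{y+w}/(\rho x)\rfloor$ of them, with this number clipped to $[0,2w]$. Use NMBG from then on.
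3. For $s'<s\le y-w$, use $q_s=x+d_s/s$, clipped to a small fixed interval around $x$.
4. In the last $s'$ periods, use the optimal NMBG-only policy.

If the shelf empties before Step 4, stop selling. The choice $y=e=\lfloor\eta\rfloor$ gives a switch-off policy. The choice $y=e$ uses at most two switches, and $e=\lfloor\eta\rfloor$ uses at most three. These attain the limits in Proposition 4, the last as $y/T$ decreases slowly enough to $\tau_0$.

## 5. Value of Flexibility

*Effect of the number of switches.* Under the conditions of Proposition 3,
$$V_\infty-V_m=\kappa\big[2^{1-m}\log T-\log(1+\tau)\big]^++O(1).$$
The first switch is worth a fixed share of revenue. All later switches together are worth at most $\kappa\log T+O(1)$. For exponential valuations with mean $v$, we have $\kappa=\beta v(1-x)/2$, which is less than half the revenue from one sale. This helps explain the strong numerical performance of the switch-off policy.

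*Effect of the return time.* Fast returns and a flexible return policy are complements. With one switch, the return time changes revenue by only $O(1)$ within (2). With unlimited switches it costs $\kappa\log(1+\tau)+O(1)$. If $\tau\ge\sqrt T$, two switches are already within $O(1)$ of optimal.

*Timing of the final sale.* Under (5), suppose $\tau_0\le\min\{\eta_0/2,1-\eta_0\}$. Then
$$V_\infty-V_S\longrightarrow\kappa\Big[\log\frac{\eta_0}{\tau_0}+\nu\log\frac{\eta_0}{\eta_0-\tau_0}\Big].$$
With two switches, minimizing $Q$ gives a final sale of about $\min\{(1+\nu)\tau,\eta\}$ periods. Any remaining NMBG periods move to the start of the season. The fluid model is indifferent among these schedules.

## 6. Extension to Other Stock Levels

For a fixed return time, switching has only bounded value on either side of the range studied above.

**Proposition 5.** *In addition to Assumption 1, let $r$ be $C^3$ with $r''<0$ on $(0,\lambda)$. Fix $\tau$ and let $c=\lfloor c_0T\rfloor$. Suppose either $0<c_0<\beta x$, or $x<c_0<\lambda$ and $r'(c_0)>0$. Then $V_\infty-V_0$ is bounded in $T$, with a bound that may depend on $c_0$ and $\tau$.*

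## 7. Conclusions

For smooth concave revenue and intermediate stock, the guarantee corrects inventory errors without distorting the perceived price. Each added switch halves the logarithmic loss until the return time becomes the obstacle. When returns take a fixed share of the season, three switches recover the optimal revenue up to a vanishing amount, and two do not.

We have not treated the endpoints of the range in (2), random return times, or low stock combined with long return times. Proposition 1 is proved only for the fluid model. Whether its ratio holds at every finite stock level remains open.

## References

Brown, D. B., J. E. Smith, P. Sun. 2010. Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* 58(4).

Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.* 66(7).

Davis, S., E. Gerstner, M. Hagerty. 1995. Money back guarantees in retailing: Matching products to consumer tastes. *J. Retail.* 71(1).

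Fleming, W. H. 1978. Exit probabilities and optimal stochastic control. *Appl. Math. Optim.* 4.

Gallego, G., G. van Ryzin. 1994. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Sci.* 40(8).

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58(301).

Hu, S., X. Hu, Q. Ye. 2017. Optimal rebate strategies under dynamic pricing. *Oper. Res.* 65(6).

Hu, X., Z. Wan, N. N. Murthy. 2019. Dynamic pricing of limited inventories with product returns. *Manuf. Serv. Oper. Manag.* 21(3).

Jasin, S. 2014. Reoptimization and self-adjusting price control for network revenue management. *Oper. Res.* 62(5).

Joulani, P., A. György, C. Szepesvári. 2013. Online learning under delayed feedback. *Proc. ICML.*

Li, G., Z. Wang, J. Zhang. 2024. Infrequent resolving algorithm for online linear programming. Preprint.

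Liang, A., S. Jasin, J. Uichanco. 2025. Combining a smart pricing policy with a simple replenishment policy: Managing uncertainties in the presence of stochastic purchase returns. *Math. Oper. Res.* doi:10.1287/moor.2022.0172.

Liu, Y., N. Chen. 2022. Dynamic pricing with money-back guarantees. *Prod. Oper. Manag.* 31(3): 941–962.

Reiman, M. I., Q. Wang. 2008. An asymptotically optimal policy for a quantity-based network revenue management problem. *Math. Oper. Res.* 33(2).

Simchi-Levi, D., Y. Xu, J. Zhao. 2019. Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067.

Wang, Y., H. Wang. 2022. Constant regret re-solving heuristics for price-based revenue management. *Oper. Res.* 70(6). arXiv:2009.02861.

## Appendix A: Proofs

Assumption 1 gives, on $[0,\lambda]$,
$$\ell(q)\ge(q-x)^2/C,\qquad\big|\ell(q)-\tfrac\gamma2(q-x)^2\big|\le C|q-x|^3.\tag{A1}$$
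A maximizer in the next display satisfies $|q-x|\le C|\delta|$, so (A1) yields
$$\ell^*(\delta):=\max_q\{\delta(q-x)-\ell(q)\}=\frac{\delta^2}{2\gamma}+O(|\delta|^3).\tag{A2}$$

Fix $0<a<\min\{x,\lambda-x\}/2$ such that $r(q)>hq$ for $|q-x|\le a$. The policies for Propositions 2–4 offer an MBG only in this interval, where the refund exceeds the hassle cost. Step 3 of the heuristic clips to this interval.

Write $b_s=1-\rho z_s$ for the probability that a sold unit is kept. Selling nothing from $(s,n)$ loses $\ell(0)s+hn\le C(s+n)$.

### Proof of Lemma 1

We have $\mathbb EY=c-\mathbb E\sum q_s+\rho\,\mathbb E\sum z_sq_s$. Expected revenue therefore equals $\mathbb E\sum[r(q_s)-hq_s]+hc-h\mathbb EY$, which gives (3).

Next, write $Y=c-\sum b_sq_s-W$. In the filtration that reveals fit at the time of sale, $W$ is a sum of $T$ martingale differences bounded by one. Since $c=xT-\rho x(T-\eta)$,
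$$\rho x\,[M-(T-\eta)]=Y+\sum b_s(q_s-x)+W.$$
Now $\mathbb EY\le\mathcal L/h$ and $\mathbb E|W|\le\sqrt T$. By (A1) and Cauchy–Schwarz, $\mathbb E\sum|q_s-x|\le C\sqrt{T\mathcal L}$. This proves (4). ∎

### Proof of Lemma 3

*Step 1: a potential for one mode.* Fix $b\in\{\beta,1\}$ and $\theta\in\{\frac12,5\}$. For $n\in\mathbb Z$, define
$$\phi(n)=(1+|n|)^{-\theta},\qquad H_s(n)=\mathbb E\,\phi\big(n-\mathrm{Bin}(s,bx)\big),\qquad\Psi_s=-2\kappa\log H_s.$$
We first show that, uniformly in $n$,
$$|\Psi_s(n-1)-\Psi_s(n)|\le C\sqrt{\log(s+2)/(s+1)}.\tag{A3}$$
Let $p_k$ be the binomial probabilities. Then $H_s(n)=\sum p_k\phi(n-k)$ and $H_s(n-1)=\sum p_{k-1}\phi(n-k)$. For large $s$ and $|k-bxs|\le2\sqrt{s\log s}$,
$$\frac{p_{k-1}}{p_k}=\frac{k(1-bx)}{(s-k+1)bx}=1+O\big(\sqrt{\log s/s}\big).$$
By Hoeffding's inequality, the other $k$ carry total weight $O(s^{-7})$ in both sums. Also, $\phi(n-k)\le(s+2)^\theta H_s(n)$ for $0\le k\le s+1$. This proves (A3) for large $s$. For the remaining $s$, the left side is at most $2\kappa\theta\log2$.

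Let $\delta=\Psi_{s-1}(n-1)-\Psi_{s-1}(n)$. Then
$$\Psi_s(n)-\Psi_{s-1}(n)=-2\kappa\log\big(1-bx+bxe^{-\delta/2\kappa}\big)=bx\delta-\frac{b(1-bx)}{2\gamma(1-x)}\delta^2+O(|\delta|^3).\tag{A4}$$
By (A2),
$$\min_q\{\ell(q)+bq\delta\}=bx\delta-\frac{b^2}{2\gamma}\delta^2+O(|\delta|^3).\tag{A5}$$
Since $1-bx\ge b(1-x)$, the quantity in (A5) is at least that in (A4) minus $C|\delta|^3$. These errors are summable over $s$ by (A3).

Suppose a policy keeps mode $b$ from $(s,n)$ until a stopping time at which $\sigma$ periods and $n_\sigma$ units remain. Optional stopping gives
$$\mathbb E\Big[\sum_{j=\sigma+1}^s\ell(q_j)+\Psi_\sigma(n_\sigma)\Big]\ge\Psi_s(n)-C.\tag{A6}$$

*Step 2: two consequences.* Write $\Lambda(s,n)=\log(1+s+n)$. For $n\ge0$,
$$H_s(n)\le Ce^{-\Lambda(s,n)/2}\quad(\theta=5),\qquad H_s(n)\le Ce^{-\Lambda(s,n)/4}\quad(\theta=\tfrac12).$$
If $n\ge2s$, this follows from $H_s(n)\le\phi(n-s)$. Otherwise use $p_k\le C(1+s)^{-1/2}$. For $\theta=5$ the function $\phi$ is summable. For $\theta=\frac12$, split the sum at $|n-k|=\sqrt{1+s}$.

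Take $\theta=5$ and $\sigma=0$ in (A6). Since $\Psi_0(n)\le hn+C$, every policy without a switch satisfies
$$\mathcal L\ge\Psi_s(n)-C\ge\kappa\Lambda(s,n)-C'.\tag{A7}$$
Next take $\theta=\frac12$. Then $\Psi_\sigma(n)\le\kappa\Lambda(\sigma,n)$, so
$$\mathbb E\Big[\sum_{j=\sigma+1}^s\ell(q_j)+\kappa\Lambda(\sigma,n_\sigma)\Big]\ge\tfrac\kappa2\Lambda(s,n)-C.\tag{A8}$$

*Step 3: induction.* The case $j=0$ is (A7). Suppose the claim holds for $j-1$ with constant $C_{j-1}$. Stop at the first period in the new mode, or at $\sigma=0$ if there is none. The loss is at least
$$\mathbb E\Big[\sum_{i=\sigma+1}^s\ell(q_i)+2^{1-j}\kappa\Lambda(\sigma,n_\sigma)\Big]-C_{j-1}.$$
Because $\ell\ge0$, this expectation is at least $2^{1-j}$ times the left side of (A8). The claim follows with $C_j=C_{j-1}+2^{1-j}C$, a bounded sequence. ∎

### Proof of Lemma 2

(i) The lower bound follows from (A7). If $|d|\ge as$, selling nothing gives the upper bound.

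Otherwise put $p=n/s$ and use the re-solving rule $q_j=n_j/j$. Stop selling if this ratio ever exceeds $\lambda$. Without the stop, the sales would occupy a uniformly random $n$-subset of the periods, and $n_j$ would be hypergeometric. For that process $\operatorname{Var}(n_j/j)\le p(1-p)/j$. Also $\mathbb P(|n_j/j-p|\ge t)\le2e^{-2jt^2}$ (Hoeffding 1963).

The stop therefore costs at most $\sum_jCje^{-2ja^2}\le C$. By (A1),
$$L(s,n)\le C+\sum_{j=1}^s\Big[\frac{\gamma p(1-p)}{2j}+C(p-x)^2+Cj^{-3/2}\Big].$$
The bound follows because $|p-x|(1+\log s)\le d^2/s+C$.

(ii) We first recall why $L(s,\cdot)$ is convex. Let $R(\Delta)=\max_q\{r(q)-q\Delta\}$. The marginal revenues of stock obey
$$\Delta_s(n)=\Delta_{s-1}(n)+R(\Delta_{s-1}(n))-R(\Delta_{s-1}(n-1)),$$
with the last term omitted for $n=1$. The function $R$ is nonnegative and nonincreasing, and $\Delta+R(\Delta)$ is nondecreasing. By induction, $\Delta_s(n)$ is nonincreasing in $n$.

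Set $u_s(n)=e^{-L(s,n)/2\kappa}$ for $n\ge0$ and $u_s(n)=0$ for $n<0$. Define
$$(Pu)(n)=(1-x)u(n)+xu(n-1),\qquad f_0=u_0,\qquad f_s=u_s-Pu_{s-1}.$$
Take $H_s$ with $b=1$ and $\theta=5$. By (A7), both $u_s$ and $Pu_{s-1}$ are at most $CH_s$.

Let $s$ be large, $|d|\le s^{2/3}$, and $\delta=L(s-1,n-1)-L(s-1,n)$. Compare $\delta$ with the chords of length $\lceil\sqrt s+|d|\rceil$ on both sides of $n$. Convexity and part (i) give
$$|\delta|\le Cs^{-1/2}\big(1+|d|/\sqrt s\big).$$
For $b=1$, the quadratic terms in (A4) and (A5) agree. The Bellman equation thus gives $u_s(n)=(Pu_{s-1})(n)\,e^{O(|\delta|^3)}$, so
$$|f_s(n)|\le Cs^{-3/2}\big(1+|d|/\sqrt s\big)^3H_s(n).$$

Up to a constant factor, $H_s$ is the mass function of $\mathrm{Bin}(s,x)+W$, where $W$ is independent with mass proportional to $\phi$. This $W$ has a finite third moment, and the mass of $H_s$ on $|d|>s^{2/3}$ is $O(s^{-8/3})$. Hence $\|f_s\|_1\le C(1+s)^{-3/2}$.

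Now $u_s=\sum_{j=0}^sP^{s-j}f_j$ and
$$\|P^{s-j}f_j\|_\infty\le C(1+s-j)^{-1/2}(1+j)^{-3/2}.$$
The terms with $j>J$ contribute at most $C(J^{-1/2}+s^{-1/2})$ to $\sqrt s\,u_s$. Apply the de Moivre–Laplace local limit theorem to each $j\le J$, and then let $J\to\infty$. Uniformly in $n$,
$$\sqrt s\,u_s(n)=Z\exp\Big(-\frac{d^2}{2x(1-x)s}\Big)+o(1),\qquad Z=\frac{\sum_{j,i}f_j(i)}{\sqrt{2\pi x(1-x)}}.$$
The upper bound in (i) forces $Z>0$. Taking logarithms proves (ii), with $C_*=-2\kappa\log Z$. ∎

### Proof of Lemma 4

Schedule NMBG for $\lfloor\eta(s,n)-s'/2\rfloor$ of the periods and MBG for the rest, as two blocks in the required order. Both blocks are nonempty.

At first, allow the stock to become negative. Let
$$G=\{v\in\mathbb R:|\eta(s',v)-s'/2|\le s'/8\},$$
and let $\mathbb P_0$ be the law under $q\equiv x$. Then $|\eta(s',\mathbb E_0n')-s'/2|\le1$ and $\operatorname{Var}_0n'\le s$. Chebyshev's inequality gives $\mathbb P_0(n'\notin G)\le C's/s'^2$. This is at most $\frac12$ when the constant in the hypothesis is large.

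Put $g(n')=K\operatorname{dist}(n',G)$, with $K$ fixed below. Choose $\alpha>0$ so that $\alpha K\le a$ and $\ell(q)\le(q-x)^2/(2\alpha)$. Let $\Theta=1/(4\alpha\beta^2)$ and
$$\Phi_j(n)=-\Theta\log\mathbb E_0\big[e^{-g(n')/\Theta}\mid n_j=n\big].$$
Like $g$, the function $\Phi_j$ is $K$-Lipschitz.

In period $j$ with stock $n$, set $\delta=\Phi_{j-1}(n-1)-\Phi_{j-1}(n)$ and $q_j=x-\alpha b_j\delta$. Then $|q_j-x|\le a$ and
$$\ell(q_j)+b_jq_j\delta\le b_jx\delta-\frac{\delta^2}{8\Theta}\le-\Theta\log\big(1-b_jx+b_jxe^{-\delta/\Theta}\big)=\Phi_j(n)-\Phi_{j-1}(n).$$
The second inequality is Hoeffding's lemma. Summing over periods,
$$\mathbb E\Big[\sum\ell(q_j)+g(n')\Big]\le-\Theta\log\mathbb P_0(n'\in G)\le Cs/s'^2.\tag{A9}$$

The real policy follows this one until the stock reaches zero and sells nothing afterward. Its final stock is $(n')^+$.

In the unconstrained process, each period lowers the stock with probability at least $\beta x/2$. The expected number of periods that start with nonpositive stock is thus at most $2\mathbb E(n')^-/(\beta x)$. Each costs the real policy $\ell(0)$, and $(n')^-\le\operatorname{dist}(n',G)$.

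If $\eta(s',(n')^+)\notin[s'/4,3s'/4]$, then $\operatorname{dist}(n',G)\ge\rho xs'/8$. In that case $s'+(n')^+\le C''\operatorname{dist}(n',G)$, with $C''$ independent of $K$. For $K=C''+2\ell(0)/(\beta x)$, the term $g$ in (A9) pays for both costs. ∎

### Proof of Propositions 2 and 3

Proposition 2 is the case $\tau=0$ of Proposition 3. We may assume that $T$ is large.

*Lower bound from the delay.* Extend $L(s,\cdot)$ by linear interpolation. For $s\le\tau$, we claim that
$$\text{the conditional loss from period $s$ onward is at least }L(s,I_s).\tag{A10}$$
Condition on the outcomes of the pending sales, and let $N$ be the shelf stock plus the resulting returns. Later MBG sales come back after the season, so they only increase $Y$. The remaining purchase probabilities are therefore feasible for the NMBG problem with $N$ units, and the loss is at least $L(s,N)$. Convexity and $\mathbb EN=I_s$ give (A10). Taking $s=\tau$ yields $\mathcal L\ge\kappa\log(1+\tau)-C$.

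*Lower bound from the switch budget.* A retailer with instant returns can ignore each return for $\tau$ periods. It thus suffices to treat $\tau=0$, a finite $m$, and a policy with $\mathcal L\le\kappa\log T$.

Let $\sigma$ periods remain at the first switch, with $\sigma=0$ if there is none. If $\sigma\le\varepsilon T/2$, then (2) gives $|M-(T-\eta)|\ge\varepsilon T/2$. By (4), this has probability $O(\sqrt{\log T/T})$. Applying Lemma 3 after the first switch,
$$\mathcal L\ge2^{1-m}\kappa\,\mathbb E\log(1+\sigma)-C\ge2^{1-m}\kappa\log T-C'.$$
The larger of the two lower bounds is at least $\kappa\log(T^{2^{1-m}}+\tau)-C$.

*Upper bound, Step 1: checkpoints.* Let $A$ be a large integer constant, and put
$$w=\lceil T^{2^{1-m}}\rceil+\tau+1,\qquad s_i=A\,2^i\,w^{2^{i-1}}\quad(i\ge1).$$
Then $s_{i+1}\ge4s_i$, $\ s_{i+1}/s_i^2=2^{1-i}/A$, and $\tau\le s_1/(2A)$. Let $k$ be the number of indices with $s_i\le\varepsilon T/2$. For finite $m$ we have $s_m\ge T$, so $k\le m-1$. If $k=0$, then $T\le Cw$, and we go directly to Step 3 with $s=T$.

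Otherwise, start an instant-return system with $c-\tau$ units. Apply Lemma 4 successively along $T,s_k,\dots,s_1$. If a stage ends outside the target interval of that lemma, stop selling for good.

For large $A$, the hypotheses of the lemma hold at every stage. For the first stage, note that $\varepsilon T/2\le\eta(T,c-\tau)\le(1-\varepsilon)T$ and $T/s_k^2\le2^{2-k}/(\varepsilon A)$. The bounds from Lemma 4 sum to $O(1)$.

Begin each stage in the mode in which the previous stage ended. Choose the first mode so that the last of these stages ends with an MBG. This uses $k$ switches.

*Step 2: running this policy with delayed returns.* Let $B_i$ indicate that the $i$th MBG sale is returned. Generate private Bernoulli$(\rho)$ variables $B_{1-\tau},\dots,B_0$. The simulated instant-return system treats the $i$th MBG sale as returned when $B_{i-\tau}=1$.

There is at most one sale per period, so $B_{i-\tau}$ is known when it is needed. These variables are independent, so the simulation has exactly the instant-return law. After $i$ MBG sales and $S$ sales in total, its stock is
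$$n=c-\tau-S+\sum_{j=1-\tau}^{i-\tau}B_j.$$
The real shelf holds at least $c-S+\sum_{j=1}^{i-\tau}B_j\ge n$ units, so the simulated decisions are feasible. The real shelf stock plus the pending sales is at most $n+2\tau$.

Since $\tau\le s_1$, stopping at a checkpoint $s'$ costs at most $C(s'+n)$, which Lemma 4 covers. If no stop occurs, we reach $s=s_1$ with $n\le I_s\le n+2\tau$.

*Step 3: the last switch.* Put $\varepsilon'=\min\{\varepsilon,1/8\}$. In either case, for large $A$, we now have
$$s\le Cw,\qquad\tau+\varepsilon's\le\eta(s,I_s)\le s,$$
and at most $x\varepsilon's/4$ sales are pending.

Offer an MBG for $\lfloor s-\eta(s,I_s)\rfloor$ periods and NMBG afterward. Use $q=x$ until $s'=\lfloor\varepsilon's\rfloor$ periods remain. At that point nothing is pending.

Ignore the stock constraint for the moment. At each time, the shelf stock is a constant plus at most $2s$ independent terms bounded by one. At $s'$, its mean is $xs'+O(1)$ and its variance is $O(s)$. If the initially pending sales are left out, its mean decreases over time. Its mean is therefore at least $x\varepsilon's/2$ throughout.

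By Hoeffding's inequality, the shelf empties with probability at most $Cse^{-s/C}$. In that event we stop selling, at a cost of at most $Cs$. Otherwise we finish with the optimal NMBG-only policy. Lemma 2(i) bounds the expected loss by $\kappa\log s+C\le\kappa\log w+C'$.

The whole policy makes at most $k+1\le m$ switches. For $m=1$ it is a switch-off policy. ∎

### Proof of Proposition 4

Constants in this proof may depend on $\tau_0$ and $\eta_0$. Let $D_s$ indicate a sale in period $s$. Put $P_s=z_{s+\tau}D_{s+\tau}$, with $z_j=0$ for $j>T$, and let $B_s$ be the return indicator for that earlier sale. In an NMBG period,
$$d_{s-1}=d_s-(q_s-x)-\xi_s,\qquad\xi_s=(D_s-q_s)-P_s(B_s-\rho).\tag{A11}$$
The noise $\xi_s$ is bounded, has conditional mean zero, and has conditional variance
$$v_s=q_s(1-q_s)+\beta\rho P_s.$$
In an MBG period, $d$ has the additional drift $\rho q_s$.

*Lower bound, Step 1: the shape of an optimal policy.* Take an optimal policy with at most $m$ switches. By Proposition 3, its loss is $O(\log T)$. By (4), $M/T\to1-\eta_0$ in probability and $\mathbb E\sum|q_s-x|=o(T)$.

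Returns after the season count in $Y$, so
$$\mathcal L\ge\mathbb E\sum_{s\le\tau}z_s\,[\ell(q_s)+\rho hq_s].$$
The bracket is bounded below by a positive constant. Hence $\mathbb E\sum_{s\le\tau}z_s=O(\log T)$.

For $m\ge3$, put $y=\tau$. For $m\le2$, let $y$ be the first NMBG period that follows an MBG period, or zero if there is none. In the latter case, a guarantee resumed after $y$ must stay on to the end, so $\sum_{s\le y}z_s\le(T/\tau)\sum_{s\le\tau}z_s$. In all cases the event $\{s\le y\}$ is known when period $s$ starts, and
$$\mathbb E\sum_{s\le y}z_s=O(\log T).\tag{A12}$$

For $m\le2$, the MBG periods before $y$ form one block that ends at $y+1$. With probability tending to one, its length is $(1-\eta_0+o(1))T$ and
$$\tau_0-o(1)\le y/T\le\eta_0+o(1).$$
For $m=1$, the block then starts at $T$, so $y/T\to\eta_0$ in probability.

*Step 2: a martingale multiplier.* Fix a small $\epsilon\in(0,\tau_0)$ and a large $A$, and put $s'=\lfloor\epsilon T\rfloor$. Set $\delta_T=0$ and, for $s>s'$,
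$$\delta_{s-1}=\delta_s-\gamma\chi_s\xi_s/s,\qquad\chi_s=\mathbf 1\{s\le y,\ z_s=0,\ |\delta_s|\le A/\sqrt T\}.$$
This martingale satisfies $|\delta_s|\le2A/\sqrt T$ for large $T$. It is frozen once $|\delta_s|>A/\sqrt T$. By Chebyshev's inequality, that happens with probability at most $C/(\epsilon A^2)$.

Sum the expected increments of $\delta_sd_s$. By (A11) and (A12),
$$\mathbb E\Big[\delta_{s'}d_{s'}+\sum_{s>s'}\delta_s(q_s-x)\Big]=\gamma\,\mathbb E\sum_{s>s'}\frac{\chi_sv_s}{s}+o(1).\tag{A13}$$
Orthogonality of martingale increments gives
$$\mathbb E\Big[s'\delta_{s'}^2+\sum_{s>s'}\delta_s^2\Big]=\gamma^2\,\mathbb E\sum_{s>s'}\frac{(s-1)\chi_sv_s}{s^2}.\tag{A14}$$

By (A2), $\ell(q_s)\ge\delta_s(q_s-x)-\delta_s^2/(2\gamma)-O(T^{-3/2})$. We also have, uniformly in the state,
$$L(s',I_{s'})\ge\kappa\log s'+C_*+\delta_{s'}d_{s'}-\frac{s'\delta_{s'}^2}{2\gamma}-o(1).$$
To see this, consider the convex function $d\mapsto L(s',xs'+d)-\delta d$. By Lemma 2(ii), on any window $|d|\le A'\sqrt{s'}$ it is within $o(1)$ of a parabola minimized at $s'\delta/\gamma$. For large $A'$, this point lies in the middle half of the window. Convexity then places the global minimum inside the window.

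Combining these inequalities with (A10), (A13) and (A14),
$$\mathcal L\ge\kappa\log s'+C_*+\frac\gamma2\,\mathbb E\sum_{s>s'}\frac{\chi_sv_s}{s}-o(1).\tag{A15}$$

*Step 3: evaluating the sum.* Replacing $\chi_s$ by $\mathbf 1\{s\le y\}$ changes (A15) by at most $C_\epsilon/A^2+o(1)$.

We may also replace $v_s$ by $x(1-x)+\beta\rho xz_{s+\tau}$ at a cost of $o(1)$. This uses $\mathbb E\sum|q_s-x|=o(T)$ and Doob's maximal inequality for the martingale $\sum z_{s+\tau}(D_{s+\tau}-q_{s+\tau})/s$, whose variance is $O(1/T)$.

The last expectation in (A15), multiplied by $\gamma/2$, becomes
$$\kappa\,\mathbb E\big[\log^+(y/s')+\nu U\big]+o(1),\qquad U=\sum_{s'<s\le y}\frac{z_{s+\tau}}{s}.$$
For $m\le2$, the block structure in Step 1 gives, in probability,
$$U=\log^+\frac{y/T-\tau_0+\mu}{\max\{y/T-\tau_0,\ \epsilon\}}+o(1).$$

For $m\ge3$, with probability tending to one, at least $(1-\eta_0-\epsilon-o(1))T$ indices $s\in(s',T-\tau]$ have $z_{s+\tau}=1$. The weight $\mathbf 1\{s\le\tau\}/s$ is nonincreasing, so $U$ is least when these are the largest indices. Thus
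$$U\ge\log^+\frac{\min\{\tau_0,1-\tau_0\}}{\eta_0-\tau_0+\epsilon}-o(1).$$

Let $T\to\infty$, then $A\to\infty$, and then $\epsilon\to0$. For $m=2$, the truncation at $\epsilon$ eventually does not affect the minimum over $y$, since the truncated values tend to infinity. In every case,
$$\liminf\,(\mathcal L-\kappa\log T-C_*)\ge\kappa J_m.$$

*Upper bound.* Use the heuristic of Section 4.3 with $y/T\to y_0$ and $e/T\to e_0$, where $\tau_0<y_0\le e_0\le\eta_0$. Now $w$ and $s'$ are as defined there. We first ignore the stock constraint in Steps 1–3.

Step 1 has $T-\lfloor\eta\rfloor-w$ MBG periods, so $\mathbb Ed_{y+w}=-\rho xw+O(1)$. By Azuma's inequality, clipping occurs in Step 2 with probability at most $Ce^{-T^{1/3}/C}$. Without clipping, $d_{y-w}$ equals $O(1)$ plus $2w$ bounded martingale differences. Hence $\mathbb Ed_{y-w}^4=O(w^2)$.

Define
$$X_{y-w}=\frac{d_{y-w}}{y-w},\qquad X_{s-1}=X_s-\frac{\xi_s}{s-1}\quad(s'<s\le y-w).$$
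This is a martingale with $\mathbb EX_s^4=O(T^{-2})$. By (A11), $X_s=d_s/s$ as long as Step 3 has not clipped. Azuma's inequality gives $\max_s|X_s|\le T^{-1/4}$ outside an event of probability $o(1/T)$.

Outside another such event, the shelf stock stays within $O(T^{3/4})$ of
$$c-x(T-s)+\rho x\sum_{j>s+\tau}z_j.$$
This expression decreases over time and equals $xs'+O(w)$ at $s'$. The shelf therefore stays nonempty, and nothing is pending at $s'$. The exceptional events cost $o(1)$ in total.

The variables $s'X_{s'}^2$ are uniformly integrable. By (A1) and both parts of Lemma 2,
$$\begin{aligned}\mathcal L&\le\kappa\log s'+C_*+\frac\gamma2\,\mathbb E\Big[s'X_{s'}^2+\sum_{s'<s\le y-w}X_s^2\Big]+o(1)\\&=\kappa\log s'+C_*+\frac\gamma2\Big[\frac{\mathbb Ed_{y-w}^2}{y-w}+\sum_{s'<s\le y-w}\frac{\mathbb Ev_s}{s-1}\Big]+o(1).\end{aligned}$$
The first term in the last bracket is $O(w/T)$. Moreover, $\mathbb Ev_s=x(1-x)+\beta\rho x\,\mathbb Ez_{s+\tau}+o(1)$ uniformly in $s$. Step 2 adds only $o(T)$ MBG periods. Therefore
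$$\limsup\,(\mathcal L-\kappa\log T-C_*)\le\kappa\Big[\log y_0+\nu\log^+\frac{\min\{y_0,\ e_0+1-\eta_0-\tau_0\}}{e_0-\tau_0}\Big].$$

For $e=y$, the bracket is $Q(y_0)$. This gives the bounds for $V_S$, $V_1$ and $V_2$. For $e=\lfloor\eta\rfloor$, the bracket tends to $J_3$ as $y_0\downarrow\tau_0$, which gives the bound for $m\ge3$.

*Strictness.* Since $Q(y)\to\infty$ as $y\downarrow\tau_0$, its minimum is attained at some $y\in(\tau_0,\eta_0]$. There $\log y>\log\tau_0$ and
$$1+\frac{\mu}{y-\tau_0}\ge\frac{\min\{\eta_0,1-\tau_0\}}{\eta_0-\tau_0}\ge\max\Big\{1,\frac{\min\{\tau_0,1-\tau_0\}}{\eta_0-\tau_0}\Big\}.$$
Hence $J_1\ge J_2>J_3$. ∎

### Proof of Proposition 1

A fluid plan $(q_t,z_t)$ is feasible if cumulative purchases minus returns received never exceed $c$. Take a feasible plan with positive revenue, and put
$$X=\int q_t\,dt,\qquad G=\int r(q_t)\,dt,\qquad\alpha=\frac1X\int z_tq_t\,dt,\qquad\omega=\frac{hX}{G}.$$
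Its revenue is $G(1-\rho\alpha\omega)$.

The same rates with an MBG throughout are feasible and earn $G(1-\rho\omega)$. Feasibility also gives $(1-\rho\alpha)X\le c$. Hence NMBG at the constant rate $(1-\rho\alpha)X/T$ is feasible. By concavity and $r(0)=0$, it earns at least $G(1-\rho\alpha)$.

With $t=\min\{\alpha,\omega\}\in[0,1]$, the better of these two plans earns at least the fraction $(1-\rho t)/(1-\rho t^2)$. The bound follows from
$$2(1-\rho t)-(1+\sqrt\beta)(1-\rho t^2)=(1-\sqrt\beta)\big[1-(1+\sqrt\beta)t\big]^2\ge0.$$

For tightness, take $h=t=1/(1+\sqrt\beta)$, $c=(1-\rho t)\lambda T$ and $\tau\le(1-t)T$. Let valuations be uniform on $[1/\beta,(1+\zeta)/\beta]$, so that $q\le r(q)\le(1+\zeta)q$. Each pure-return policy earns at most $(1-\rho t+\zeta)\lambda T$. Selling at rate $\lambda$, with an MBG during the first $tT$ time units, is feasible and earns $(1-\rho t^2)\lambda T$. Let $\zeta\to0$. ∎

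### Proof of Proposition 5

Consider instant returns, and let $u$ be the probability that a unit leaves for good in a period. Revenue is $r(u)$ under NMBG. Under an MBG it is $r_M(u)=r(u/\beta)-\rho hu/\beta$, for $u\le\beta\lambda$. The flexible problem is thus the classical problem with revenue curve $\hat r=\max\{r,r_M\}$.

Let $r_0=r_M$ if $c_0<\beta x$, and let $r_0=r$ otherwise. Put $\pi=r_0'(c_0)>0$. Then $\pi>h$ in the first case and $\pi<h$ in the second. With $R$ as in the proof of Lemma 2,
$$\max_u\{r(u)-\pi u\}=R(\pi),\qquad\max_u\{r_M(u)-\pi u\}=R(\beta\pi+\rho h).$$
The function $R$ is strictly decreasing where it is positive. The revenue curve of the other mode therefore lies below the tangent to $r_0$ at $c_0$ by a fixed margin.

Consequently, the gaps between this tangent and each of $\hat r$ and $r_0$ satisfy (A1) at $c_0$, with the same curvature. The proof of Lemma 2(i) uses only (A1) and a positive cost of leftover stock, which is now $\pi$.

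Apply its lower bound on loss to $\hat r$ with $c$ units, and its upper bound to $r_0$ with $c-\tau$ units. The logarithmic terms cancel, so the two optimal revenues differ by a bounded amount.

The first revenue is at least $V_\infty$, because delay cannot help. The second is at most $V_0$, by the simulation in Step 2 of the proof of Proposition 3. ∎
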